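# Almost Nonexpansive Piecewise Constant Hybrid Systems Can Be Far from Conservative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^n$, $n\ge2$, be tiled by at most $m$ polyhedra, and let trajectories have a constant drift inside each of them. Sharifnassab, Tsitsiklis, and Golestani proved that such a system is conservative if the distance between trajectories never grows. We determine what remains of this theorem when distances may grow by a factor $1+\varepsilon$, where $0<\varepsilon\le1$. For $m\geq2$, the largest possible normalized $L^1$ distance from a gradient field is
$$\min\big\{(\varepsilon m)^{1/2},\ (\varepsilon^2m)^{1/5},\ 1\big\},$$
up to factors that depend only on $n$. Moreover, if different regions may share a drift, then such systems with $O(\varepsilon^{-n})$ regions approximate any given continuous nonexpansive field on the unit ball, to any fixed accuracy. For a rigid rotation whose generator has rank $r$, and any sufficiently fine fixed accuracy, the optimal number of regions is of order $\varepsilon^{-r}$.

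## 1. Introduction

A *polyhedral hybrid system* moves with a constant velocity $\mu_i$ inside each region $\mathcal D_i$ of a finite polyhedral tiling of $\mathbb R^n$. Fluid models of Max-Weight scheduling are a standard example. Sharifnassab, Tsitsiklis, and Golestani [11] showed that a nonexpansive system of this kind is the negative subgradient flow of a convex potential.

They also pointed out a curious consequence. A rigid rotation is nonexpansive and is easily approximated by polyhedral hybrid systems, but it is not conservative. Hence the approximations must pull some trajectories apart. This paper asks by how much. We allow the distance between two trajectories to grow by a factor $1+\varepsilon$, *over the entire infinite time horizon*, and ask how much curl this permits.

Our first result answers the question up to constant factors, for all $\varepsilon\le1$ and every number of regions. To be at distance of order $\kappa\le 1$ from all gradient fields, a system needs of the order of
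$$1+\frac{\kappa^2}{\varepsilon}+\frac{\kappa^5}{\varepsilon^2}$$
regions, and this many suffice. Thus approximate conservativeness is guaranteed when there are $o(\varepsilon^{-2})$ regions, and no further. The exponents do not depend on the dimension.

Our second result shows that with more regions the theorem of [11] fails completely. For every $\varepsilon>0$, every continuous nonexpansive field can be approximated on a ball by systems with expansion at most $1+\varepsilon$. If the field is $C^1$ and its curl has rank $r$ somewhere in the ball, an accurate approximation needs at least of the order of $\varepsilon^{-r}$ regions. This order is attained when $r=n$, and for every rigid rotation.

The fifth power is the least expected feature. It comes from two families of parallel lines that meet at an angle of order $\kappa$. Crossing a line of one family causes a slight expansion, which the other family then undoes. With spacing $1/M$ in a unit box, the expansion is of order $\kappa^2/M$, and there are only about $M+\kappa M^2$ regions. The harder task is to prove that no other tiling does better.

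The closest earlier results concern the exact case. In mechanism design, Saks and Yu [10] proved a static counterpart of [11]: a monotone map with finite range on a convex domain is cyclically monotone. Its extensions [2, 8] vary the domain. Conditions for contraction across switching surfaces are given in [4, 6]. In particular, Burden, Libby, and Coogan [4] express them through saltation matrices, which we also use. We know of no earlier bounds, in either direction, that relate expansion, curl, and the number of regions.

Section 2 contains the definitions and the two theorems, which are proved in Sections 3 and 4. The lemmas stated there are proved in the appendices. Section 5 discusses the results and lists open problems.

## 2. Definitions and Main Results

### 2.1. Definitions

Throughout, $n\ge2$ and $0<\varepsilon\le1$. We write $|\cdot|$ for the Euclidean norm and for volume, $\|\cdot\|$ for the operator norm, and $B_R$ for the closed ball of radius $R$ about the origin. The letters $c,C$ denote positive constants that may change from line to line. A map $w$ is *monotone* if $(w(x)-w(y))\cdot(x-y)\ge0$ for all $x,y$.

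**Definition 1 (Polyhedral Hybrid Systems).** Let $\mathcal D_1,\dots,\mathcal D_m$ be closed convex polyhedra that cover $\mathbb R^n$ and have nonempty, pairwise disjoint interiors. Given drifts $\mu_1,\dots,\mu_m\in\mathbb R^n$, set
$$F(x)=\operatorname{Conv}\{\mu_i: x\in\mathcal D_i\}.$$
A *trajectory* is a locally absolutely continuous solution of $\dot x\in F(x)$. The *drift field* $u$ equals $\mu_i$ in the interior of $\mathcal D_i$.

This is the definition of [11], except that the drifts need not be distinct. Trajectories exist for all time from every initial point, and locally uniform limits of trajectories are trajectories [5].

**Definition 2 (Expansion).** The *expansion* $L(F)$ is the least $L\in[1,\infty]$ such that
$$|x(t)-y(t)|\le L\,|x(0)-y(0)|$$
for all pairs of trajectories and all $t\ge0$.

The nonexpansive systems are those with $L(F)=1$. When $L(F)<\infty$, trajectories are unique, and we denote the flow by $X_t$.

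**Definition 3 (Defect).** The *defect* of $F$ is
$$\Delta(F)=\frac1{\max_i|\mu_i|}\ \sup_B\ \inf_\Phi\ \frac1{|B|}\int_B|u+\nabla\Phi|,$$
where $B$ ranges over all balls and $\Phi$ over locally Lipschitz functions. If all drifts vanish, we set $\Delta(F)=0$.

We have $0\le\Delta\le1$, and $\Delta=0$ exactly when $u$ is a gradient. Both $L$ and $\Delta$ are invariant under rigid motions and under changes of the units of length and time.

**Definition 4 (Cost of Approximation).** For a continuous field $G:\mathbb R^n\to\mathbb R^n$ and $\eta>0$, let $m(G,\eta,\varepsilon)$ be the least number of regions of a polyhedral hybrid system $F$ such that $L(F)\le1+\varepsilon$ and
$$|\mu-G(x)|\le\eta\qquad\text{for all }x\in B_1,\ \mu\in F(x).$$

A continuous field $G$ is nonexpansive exactly when $-G$ is monotone. In that case, trajectories of $F$ and $G$ from a common initial point are within $\eta t$ of each other at time $t$, as long as the former stays in $B_1$.

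### 2.2. Main Results

**Theorem 1.** *There are constants $c,C>0$, depending only on $n$, with the following properties. Let $m\ge2$, $0<\varepsilon\le1$, and*
$$\kappa_*=\min\big\{(\varepsilon m)^{1/2},\ (\varepsilon^2m)^{1/5},\ 1\big\}.$$

*a) Some polyhedral hybrid system with at most $m$ regions and distinct drifts has $L(F)\le1+\varepsilon$ and $\Delta(F)\ge c\kappa_*$.*

*b) Every polyhedral hybrid system with at most $m$ regions and $L(F)\le1+\varepsilon$ has $\Delta(F)\le C\kappa_*$.*

The first term gives the minimum for $m\le\varepsilon^{-1/3}$, and the second for $\varepsilon^{-1/3}\le m\le\varepsilon^{-2}$. Part (b) allows sliding motion and assumes nothing about the shapes of the polyhedra. Letting $\varepsilon\to0$ recovers the existence of a potential in [11].

**Theorem 2.** *Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and nonexpansive. The following bounds hold for all $0<\varepsilon\le1$.*

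*a) For every $\eta>0$, there is $C=C(G,\eta)$ such that $m(G,\eta,\varepsilon)\le C\varepsilon^{-n}$.*

*b) Suppose that $G$ is $C^1$ and that $DG-DG^T$ has rank $r$ at an interior point of $B_1$. Then there are $\eta_0,c>0$, depending on $G$, such that $m(G,\eta,\varepsilon)\ge c\varepsilon^{-r}$ whenever $\eta\le\eta_0$.*

*c) If $G(x)=Ax$, with $A$ skew-symmetric of rank $r$, then $m(G,\eta,\varepsilon)=\Theta(\varepsilon^{-r})$ for each fixed $\eta\in(0,\eta_0]$.*

## 3. Proof of Theorem 1

### 3.1. Part (a): A system with a large defect

We first work in the plane. Fix $\kappa\in(0,1]$ and an integer $M\ge1$, and set
$$w_\pm=(1,\pm\kappa),\qquad p(x)=(w_+\cdot x,\ w_-\cdot x),\qquad N=8M,\qquad K=\lceil2\kappa M\rceil+3.$$
The regions are indexed by the lattice hexagon
$$\mathcal I=\{(i,j)\in\mathbb Z^2:\ |i|\le N,\ |j|\le N,\ |i-j|\le K\}.$$
The region $\mathcal D_{ij}$ consists of those $x$ for which $(i,j)$ is a point of $\mathcal I$ nearest to $p(x)$. Define
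$$d_{ij}=\min\{N-|i|,\ N-|j|,\ K-|i-j|\},\qquad g_{ij}=\max\{d_{ij}-2,\,0\},$$
and take the drifts
$$\mu_{ij}=e_1-\beta\,(iw_++jw_-+\gamma g_{ij}e_1),\qquad \beta=\frac1{32N},\quad\gamma=\frac1{24}.\tag{1}$$
Without the term $\gamma g_{ij}e_1$, the drift field would be $e_1-\beta\nabla\Psi$, where $\Psi$ is the convex function
$$\Psi(x)=\max_{(i,j)\in\mathcal I}\Big((iw_++jw_-)\cdot x-\frac{i^2+j^2}2\Big).$$
For $n>2$, we add coordinates with zero velocity.

**Lemma 1 (Properties of the Construction).** *The system (1) has distinct drifts and at most $C_0(M+\kappa M^2)$ regions, where $C_0$ is an absolute constant. It satisfies $L\le1+\kappa^2/M$ and $\Delta\ge c\kappa$, where $c$ depends only on $n$.*

The proof is in Appendix A.

Take $\kappa=c_1\kappa_*$ and $M=\lceil\kappa^2/\varepsilon\rceil$, where $c_1\le1$ is a constant with $6C_0c_1^2\le1$. Then $L\le1+\varepsilon$, and the number of regions is at most
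$$C_0\big(3+\kappa^2/\varepsilon+2\kappa^5/\varepsilon^2\big)\le3C_0(1+c_1^2m).$$
This is at most $m$ when $m\ge6C_0$.

For $2\le m<6C_0$, we have $\kappa_*\le C\sqrt\varepsilon$, and two regions suffice. Let
$$u(x)=-\operatorname{sign}(x_1)\,(e_1+\sqrt\varepsilon\,e_2).$$
Its flow is continuous and piecewise affine, with derivative $I$ or $I-(e_1+\sqrt\varepsilon e_2)e_1^T$. Hence $L=\sqrt{1+\varepsilon}$. The field $\operatorname{sign}(x_1)e_1$ is a gradient, whereas $\operatorname{sign}(x_1)e_2$ has nonzero distributional curl. Therefore $\Delta\ge c\sqrt\varepsilon$, which proves Part (a).

### 3.2. Part (b): No system has a larger defect

We start by replacing the drift field with its average along trajectories. The next lemma is known. It rests on Minty's change of variables [9]; see also Alberti and Ambrosio [1].

**Lemma 2 (Minors of Monotone Maps).** *Let $w:B_R\subset\mathbb R^d\to\mathbb R^d$ be Lipschitz and monotone, with $|w|\le b$. Every $j\times j$ minor of $Dw$ has $L^1(B_R)$ norm at most $C(d,R)\,b^j$.*

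**Lemma 3 (Time Averaging).** *Let $R\ge1$. Suppose that $L(F)\le1+\varepsilon$ and that all velocities of $F$ on $B_{2R}$ have norm at most one. For $\varepsilon\le t\le1$, put $v_t(x)=(X_t(x)-x)/t$. Then $x\mapsto(\varepsilon/t)x-v_t(x)$ is monotone, and*
$$\|Dv_t\|_{L^1(B_R)}\le C,\qquad\|v_t-u\|_{L^1(B_R)}\le Ct,$$
*where $C=C(n,R)$.*

Both lemmas are proved in Appendix B.

Now let $F$ be as in Part (b). By invariance, we may assume that $\max_i|\mu_i|=1$ and consider only the ball $B_1$.

Let $\Gamma$ be the set of points having a neighbourhood that a hyperplane splits between two regions. Up to a null set for the surface measure $\sigma$, this is the union of the boundaries of the regions. At a point of $\Gamma$, choose a unit normal $\nu$. Let $\mu_-$ and $\mu_+$ be the drifts on the two sides, with $\nu$ pointing to the plus side, and put
$$a=\mu_+-\mu_-,\qquad\delta=-a\cdot\nu.$$
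The distributional derivative of $u$ is $a\nu^T\,d\sigma$ on $\Gamma$. The components of its curl are therefore the measures $(a\cdot J\nu)\,d\sigma$, where $J=e_ie_j^T-e_je_i^T$ and $i\ne j$.

**Lemma 4 (Local Bound on the Curl).** *On $\Gamma$, we have $(a\cdot J\nu)^2\le8\varepsilon|a|$. Moreover,*
$$\sigma(\Gamma\cap B_3)\le Cm,\qquad\int_{\Gamma\cap B_3}|a|\,d\sigma\le C(1+\varepsilon m).$$

This lemma, proved in Appendix C, considers one interface at a time. The next one uses the fact that a single allowance $\varepsilon$ must cover all the interfaces that a trajectory meets.

**Lemma 5 (Global Bound on the Curl).** *Let $0<\kappa\le1$. Let $\varphi$ be smooth, take values in $[0,1]$, and have support in the interior of $B_3$. Then*
$$\Big|\int_\Gamma\varphi\,a\cdot J\nu\,d\sigma\Big|\le C\kappa+\frac{C\varepsilon}\kappa\Big(\|\nabla\varphi\|_\infty+\sqrt{m/\kappa}+\varepsilon m\Big).$$

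The proof is in Appendix D. It charges the curl at each interface to the expansion still available in the future. The charges at the entrance to a region and at the exit nearly cancel, unless the two facets meet at an appreciable angle. Convexity limits how often this can happen.

To pass from curl to defect, we use the inequality
$$\inf_\Phi\|w+\nabla\Phi\|_{L^1(B_1)}\le C\,\|Dw-Dw^T\|_{L^1(B_1)}\tag{2}$$
for smooth fields $w$. It follows from the averaged homotopy formula [7]. Indeed, the function $\Phi_y(x)=-\int_0^1w(y+s(x-y))\cdot(x-y)\,ds$ satisfies
$$w(x)+\nabla\Phi_y(x)=\int_0^1s\,(Dw-Dw^T)\big(y+s(x-y)\big)\,(x-y)\,ds.$$
Integrate the norm over $x,y\in B_1$, changing variables in $x$ when $s\ge1/2$ and in $y$ otherwise. This gives (2).

Let $u^t$ be a standard mollification of $u$ at scale $t\le1$. Since $\Delta\le1$, we may assume that $\varepsilon^2m\le1$.

Suppose first that $\varepsilon m^3\le1$. Lemma 4 and the Cauchy–Schwarz inequality bound the $L^1(B_1)$ norm of the curl of $u^t$ by
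$$C\sqrt{\varepsilon m(1+\varepsilon m)}\le C\kappa_*.$$
Apply (2) and let $t\to0$.

Suppose next that $\varepsilon m^3\ge1$. Take $\kappa=\kappa_*=(\varepsilon^2m)^{1/5}$ and $t=\varepsilon/\kappa^2$, so that $\varepsilon\le t\le\kappa$. Apply Lemma 5 with $\varphi$ equal to the mollified indicator of a measurable subset of $B_1$. Since $\|\nabla\varphi\|_\infty\le C/t$, the resulting bound is
$$C\Big(\kappa+\frac\varepsilon{\kappa t}+\frac{\varepsilon\sqrt m}{\kappa^{3/2}}+\frac{\varepsilon^2m}\kappa\Big)=C(3\kappa+\kappa^4).$$
The subset is arbitrary, so the curl of $u^t$ has $L^1(B_1)$ norm at most $C\kappa$. By Lemma 3,
$$\|u-u^t\|_{L^1(B_1)}\le2\|u-v_t\|_{L^1(B_2)}+t\|Dv_t\|_{L^1(B_2)}\le Ct\le C\kappa.$$
Together with (2), this proves Part (b). ∎

## 4. Proof of Theorem 2

### 4.1. Part (a): Every continuous nonexpansive field can be approximated

We will discretize the field on several grids, each used only where the motion is transversal to it. The equilibrium and the neighbourhood of infinity need separate treatment, which the next lemma prepares.

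**Lemma 6 (Normal Form).** *After a translation of coordinates, there are a smooth field $\widehat G$ and constants $c_0,\Lambda>0$ such that:*

*a) $|\widehat G-G|\le\eta/2$ on the original unit ball;*

*b) $\xi^TD\widehat G(x)\xi\le-c_0|\xi|^2$ for all $x$ and $\xi$;*

*c) $\widehat G(x)=-\Lambda x$ near the origin and outside a bounded set.*

The proof is in Appendix E.

Choose a smooth $\theta:\mathbb R^n\to[0,1]$, compactly supported in $\mathbb R^n\setminus\{0\}$, that equals one wherever $\widehat G(x)\ne-\Lambda x$. Put
$$\alpha=1-\theta,\qquad H(x)=\widehat G(x)+\Lambda\alpha(x)^2x.$$
Then $H$ vanishes outside $\operatorname{supp}\theta$.

The field $\widehat G$ vanishes only at the origin. We can therefore cover $\operatorname{supp}\theta$ by finitely many open balls $U_k$, and choose orthonormal bases $\nu_{k1},\dots,\nu_{kn}$, so that
$$\nu_{ki}\cdot\widehat G\ge c>0\quad\text{on the concentric doubled ball }U_k'.\tag{3}$$
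Choose $\psi_k\in C_c^\infty(U_k)$ with sum one on $\operatorname{supp}\theta$. Choose also an annulus $\mathcal A=\{R_0\le|x|\le R_1\}$, with $R_0>0$, that contains all the $U_k'$. We take $R_1$ large enough that $B_{R_1}$ contains the original unit ball.

For small $h>0$, let $q(s)$ be the multiple of $h$ nearest to $s$. Let $\bar q$ be $q$ truncated to $[-2R_1,2R_1]$, acting on vectors coordinatewise. For $f=H$ and $f=\theta$, define
$$f^h(x)=\sum_k(\psi_kf)\Big(\sum_iq(\nu_{ki}\cdot x)\,\nu_{ki}\Big).$$
Let $F_h$ be the system with drift field
$$u(x)=H^h(x)-\Lambda\big(1-\theta^h(x)\big)^2\,\bar q(x).\tag{4}$$
This field is constant on the cells of an arrangement of $O(1/h)$ hyperplanes, so $F_h$ has $O(h^{-n})$ regions. On $B_{2R_1}$, its velocities equal $\widehat G(x)+O(h)$.

**Lemma 7 (Expansion of the Discretization).** *For all sufficiently small $h$, we have $L(F_h)\le1+Ch$, with $C$ independent of $h$.*

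The proof is in Appendix F. Taking $h$ to be a small constant multiple of $\varepsilon$ proves Part (a).

### 4.2. Part (b): A curl of rank $r$ requires $\varepsilon^{-r}$ regions

The rank $r$ is even, and we may assume that $r\ge2$. Let $U\subset\mathbb R^r$ be the open ball of radius $1/2$ about the origin. Fix a nonzero $\varphi\in C_c^\infty(U)$ with $0\le\varphi\le1$. For a Lipschitz map $v:U\to\mathbb R^r$, let $P_v$ be the Pfaffian of $Dv-Dv^T$, so that $P_v^2=\det(Dv-Dv^T)$.

**Lemma 8 (Pfaffian Estimates).** *Let $0<\lambda\le1$. Suppose that $v$ is Lipschitz, $|v|\le1$, and $y\mapsto\lambda y-v(y)$ is monotone.*

*a) If $g\in C^1(\overline U;\mathbb R^r)$, then $\big|\int\varphi\,(P_v-P_g)\big|\le C\|v-g\|_\infty$.*

*b) If $\mathcal S\subset\mathbb R^r$ has at most $m$ points, $\rho>0$, and $|\{y:\operatorname{dist}(v(y),\mathcal S)>\rho\}|\le\lambda$, then*
$$\Big(\int\varphi\,|P_v|\Big)^2\le C\big(\lambda+m^{1/r}\rho\big).$$

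*The constants depend only on $r$, $\varphi$, and, in (a), a bound on $Dg$.*

The proof is in Appendix G.

Consider an approximating system with $m$ regions. Centre the coordinates at the point of rank $r$, rotate them, and rescale length and time. We may then assume that:

- the approximation holds on $B_2$;
- $|G|\le1/2$ on $B_2$;
- the leading $r\times r$ block of $DG-DG^T$ is invertible throughout $B_1$.

Let $\lambda\le1/2$ be a small constant, chosen below, and suppose that $\eta\le\lambda$. If $\varepsilon>\lambda^2$, then $m\ge1\ge\lambda^{2r}\varepsilon^{-r}$. Otherwise, put $t=\varepsilon/\lambda\le\lambda$.

Let $\pi$ be the projection onto the first $r$ coordinates, and let $\mathcal S=\{\pi\mu_i\}$. For $b\in\mathbb R^{n-r}$ with $|b|\le1/2$, define
$$v(y)=\pi v_t(y,b),\qquad g(y)=\pi G(y,b).$$
By Lemma 3, $\lambda y-v(y)$ is monotone. By the same lemma and Fubini's theorem, we can choose $b$ so that $\int_U\operatorname{dist}(v,\mathcal S)\le Ct$. Markov's inequality then gives the hypothesis of Lemma 8(b), with $\rho=Ct/\lambda=C\varepsilon/\lambda^2$.

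Since $v_t$ is an average of velocities over a time $t$, we have $|v|\le1$ and $\|v-g\|_\infty\le\eta+Ct\le C\lambda$. The Pfaffian $P_g$ has constant sign and is bounded away from zero, uniformly in $b$. Hence, for small $\lambda$, the two parts of Lemma 8 give
$$c\le\Big(\int\varphi\,|P_v|\Big)^2\le C\Big(\lambda+\frac{m^{1/r}\varepsilon}{\lambda^2}\Big),$$
with $c,C$ independent of $\lambda$. Fixing $\lambda$ small enough yields $m\ge c'\varepsilon^{-r}$.

### 4.3. Part (c): Rigid rotations

The lower bound is Part (b). For the upper bound, split $\mathbb R^n$ orthogonally into $\ker A$ and $r/2$ invariant planes. Apply Part (a) in each plane with accuracy $\eta/\sqrt n$, and use the zero drift on the kernel. The product system has $O(\varepsilon^{-r})$ regions. Its trajectories are products of trajectories, so its expansion is at most $1+\varepsilon$. ∎

## 5. Discussion

### 5.1. Our Results

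The theorem of [11] combines two assumptions: finitely many regions, and no expansion. Theorem 1 gives the rate at which one can be traded for the other. A defect bounded away from zero forces $L-1\ge c/\sqrt m$, and this order is attained in every dimension.

Theorem 2 describes further thresholds. By Part (b), a $C^1$ nonexpansive field that can be approximated to every fixed accuracy with $o(\varepsilon^{-2k})$ regions has a curl of rank less than $2k$ throughout the unit ball. The case $k=1$ is conservativeness. Rigid rotations show that each of these thresholds, for $2k\le n$, is sharp.

### 5.2. Open Problems

a) The potentials in Definition 3 need not be convex. Does Theorem 1(b) remain true if they are required to be?

b) Do $O(\varepsilon^{-r})$ regions suffice for every smooth nonexpansive field whose curl has rank at most $r$? For a general nonconservative smooth field in $\mathbb R^3$, our bounds leave the exponent between $2$ and $3$.

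c) What is the optimal dependence on $\eta$ in Theorem 2? Can its upper bounds be achieved with distinct drifts?

## Appendix A. Proof of Lemma 1

There are at most $(2N+1)(2K+1)\le C_0(M+\kappa M^2)$ regions. The second coordinate of $\mu_{ij}$ determines $i-j$. For fixed $i-j$, the quantity $i+j+\gamma g_{ij}$ is strictly increasing in $i$. Hence the drifts are distinct. Also, $|\mu_{ij}-e_1|\le1/8$, so along every trajectory,
$$3/4\le w_\pm\cdot\dot x\le5/4.\tag{5}$$

**The flow.** The convex hull of $\mathcal I$ is tiled by unit lattice squares and, along its two diagonal sides, by half-squares. Their circumscribed discs have no lattice points in their interiors, so this is the Delaunay subdivision. Adjacent regions therefore have indices that differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,1)$. The last case occurs only between indices with $d_{ij}=0$. The corresponding edges have normals $w=w_+$, $w_-$, and $w_++w_-=2e_1$.

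By (5), every trajectory crosses the line containing an edge at most once, and in the direction of $w$. For any $x$, the points $x+\xi$ with $\xi$ small and $w_\pm\cdot\xi>0$ lie in the interior of a single region, and so do the points $x-\xi$. Trajectories are thus unique in both time directions, and $X_t$ is continuous and piecewise affine with finitely many pieces.

Only finitely many orbits meet a vertex. It therefore suffices to bound $DX_t$ along the other orbits. There, $DX_t$ is a product of saltation matrices, one for each crossing:
$$S=I-s\,(w+\gamma g'e_1)\,w^T,\qquad s=\frac\beta{w\cdot\mu}.$$
Here $\mu$ is the incoming drift, and $g'\in\{0,\pm1\}$ is the increment of $g$.

**One crossing.** If $w=2e_1$, then $g'=0$ and $\|S\|\le1$. If $w=w_\pm$, then $\beta/2\le s\le2\beta\le1/8$. Given $\xi$, put $P=w\cdot\xi$ and $Y=\kappa|\xi_2|$, so that $|\xi_1|\le|P|+Y$. Then
$$|S\xi|^2-|\xi|^2\le-s(2-3\gamma-4s)P^2+s\gamma|g'|Y^2\le-\frac\beta2P^2+\frac\beta{12}|g'|Y^2.\tag{6}$$
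We also have $|S\xi-\xi|\le|P|/4$.

**Many crossings.** Let $\xi^k$ be the image of an initial vector just before crossing $k$, and define $P_k,Y_k$ accordingly. Call a crossing *bad* if $g'\ne0$.

The region entered at a bad crossing has $d_{ij}\ge2$, and the following region has $d_{ij}\ge1$. In the coordinates $p$, both are unit squares. The next two crossings therefore have normals in $\{w_+,w_-\}$. The three normals cannot all be equal: one coordinate of $p$ would advance by $2$ and the other by at most $1$, contrary to (5).

Thus, if crossing $k$ is bad, the other normal occurs at crossing $k+1$ or $k+2$. Since $|w_\pm|\le2$ and $|\xi^{l+1}-\xi^l|\le|P_l|/4$ for $l=k,k+1$, we obtain
$$2Y_k=|(w_+-w_-)\cdot\xi^k|\le\tfrac32\big(|P_k|+|P_{k+1}|+|P_{k+2}|\big).$$
Hence $Y_k^2\le2(P_k^2+P_{k+1}^2+P_{k+2}^2)$.

Now sum (6) over the first $l$ crossings, omitting those with normal $2e_1$, which do not increase the norm. Each $P_j^2$ is charged by at most three bad crossings, and $3\cdot2\cdot\beta/12=\beta/2$. All positive terms are therefore absorbed, except possibly those of the last two crossings:
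$$|\xi^{l+1}|^2\le|\xi^1|^2+\frac{\beta\kappa^2}6\max_k|\xi^k|^2.$$
Maximizing over $l$ gives $L\le(1-\beta\kappa^2/6)^{-1/2}\le1+\kappa^2/M$.

**The defect.** Let $\mathcal R=[0,2M]\times[0,M]$. For $x\in\mathcal R$, rounding $p(x)$ gives a pair $(i,j)$ with $|i|,|j|\le3M$ and $0\le i-j\le K-2$. This pair belongs to $\mathcal I$, so it is the index of $x$. Since $K\le5M$, we have $g_{ij}=K-2-(i-j)$. Thus, on $\mathcal R$, the field $u$ is a gradient plus $\beta\gamma(i-j)e_1$.

The rounding error is 1-periodic with mean zero, so
$$\int_a^{a+M}(i-j)\,dx_1=2\kappa Mx_2.$$
Fix any $\Phi$. For almost every $(a,b)\in[0,M]\times[0,M/2]$, the circulation of $u+\nabla\Phi$ around $[a,a+M]\times[b,b+M/2]$ has absolute value $\beta\gamma\kappa M^2$. Integrating over $(a,b)$ gives
$$\tfrac12\beta\gamma\kappa M^4\le4M\int_{\mathcal R}|u+\nabla\Phi|.$$
Since $\beta M=1/256$, the integral is at least $c\kappa M^2$. In dimension $n$, apply this bound to each planar slice of $\mathcal R\times[0,M]^{n-2}$. That box lies in a ball of radius $CM$, and all speeds are at most $9/8$. Hence $\Delta\ge c\kappa$. ∎

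## Appendix B. Proofs of Lemmas 2 and 3

For Lemma 2, we may take $b=1$. The map $W(x)=x+w(x)$ satisfies $|W(x)-W(y)|\ge|x-y|$. It is therefore injective, and all singular values of $DW$ are at least one. Every minor of $DW$ is then bounded by $|\det DW|$. By the area formula, $\int|\det DW|\le|B_{R+1}|$. Finally, the minors of $Dw=DW-I$ are fixed linear combinations of $1$ and the minors of $DW$.

For Lemma 3, let $0\le s\le t$. The map $x\mapsto(1+\varepsilon)x-X_s(x)$ is monotone, and the case $s=t$ gives the first assertion. On $B_R$, this map is bounded by $\varepsilon R+s\le Ct$. Lemma 2, with $j=1$, yields
$$\|DX_s-I\|_{L^1(B_R)}\le Ct.\tag{7}$$
Taking $s=t$ gives the bound on $Dv_t$.

The map $(s,x)\mapsto X_s(x)$ is Lipschitz. If $x$ is interior to a region, then $X_{s+\tau}(x)=X_s(x+\tau u(x))$ for small $\tau>0$. Hence $\partial_sX_s=(DX_s)u$ almost everywhere, and
$$v_t-u=\frac1t\int_0^t(DX_s-I)\,u\,ds.$$
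The remaining bound follows from (7). ∎

## Appendix C. Proof of Lemma 4

Fix $p\in\Gamma$ and put $f_\pm=\mu_\pm\cdot\nu$, so that $\delta=f_--f_+$. Reversing $\nu$ does not change $a\nu^T$, so we may assume that $f_-+f_+\ge0$. There are three cases.

*Trivial case: $f_-\le0$.* Then $f_+\ge0$, and both $p+s\mu_-$ and $p+s\mu_+$ are trajectories for small $s$. Uniqueness forces $a=0$, and hence $f_\pm=0$.

*Crossing: $f_->0$ and $f_+>0$.* A short-time flow map across the interface is locally affine, with derivative $S=I+a\nu^T/f_-$.

*Sliding: $f_->0\ge f_+$.* A point $x$ near $p$ on the minus side reaches the interface at time $-\nu\cdot(x-p)/f_-$. It then moves along the interface with velocity $\mu_-+(f_-/\delta)a$. The resulting flow map has derivative $S=I+a\nu^T/\delta$.

In the last two cases, $\xi\cdot S\xi\le(1+\varepsilon)|\xi|^2$. Equivalently,
$$(a\cdot\xi)(\nu\cdot\xi)\le\varepsilon f|\xi|^2,\tag{8}$$
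where $f=f_-$ for crossing and $f=\delta$ for sliding. In either case, $f\le2$.

The maximum of the left side of (8) over unit vectors is $(|a|-\delta)/2$. Thus $|a|\le\delta+4\varepsilon$. Since $J\nu\perp\nu$ and $|J\nu|\le1$,
$$(a\cdot J\nu)^2\le|a|^2-\delta^2\le8\varepsilon|a|.$$

Each convex set $\mathcal D_i\cap B_3$ has surface area at most that of $B_3$, so $\sigma(\Gamma\cap B_3)\le Cm$. By the divergence theorem, $\int_{\Gamma\cap B_3}\delta\,d\sigma$ equals the inward flux of $u$ through $\partial B_3$, which is at most $C$. Integrating $|a|\le\delta+4\varepsilon$ gives the last assertion. ∎

## Appendix D. Proof of Lemma 5

We keep the notation of Appendix C. It suffices to bound the integral from above, because $J$ can be replaced by $-J$.

**A storage function.** Following the idea of available storage [12], define
$$Q_x(\xi)=\limsup_{\tau\downarrow0}\ \tau^{-2}\sup_{s\ge0}|X_s(x+\tau\xi)-X_s(x)|^2-|\xi|^2.$$
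This is a Borel function, and $0\le Q_x(\xi)\le3\varepsilon|\xi|^2$.

In the interior of a region, the flow is locally a translation. Hence $Q_x$ is constant along each interior chord parallel to the drift. At $p\in\Gamma$, let $Q_\pm$ be its values on the chords with endpoint $p$ on the two sides. If $f_\pm=0$, set $Q_\pm=0$.

At a crossing, the definition gives $|S\xi|^2+Q_+(S\xi)\le|\xi|^2+Q_-(\xi)$. Expanding $|S\xi|^2$, we obtain
$$2(a\cdot\xi)(\nu\cdot\xi)\le f_-\big(Q_-(\xi)-Q_+(S\xi)\big).\tag{9}$$

**Averaging over directions.** Let $Z$ be a standard Gaussian vector. For any of the functions $Q$ above and a matrix $T$, write $\overline Q(T)=\mathbb E\,Q(TZ)$. If $T$ is invertible and $\|T\|,\|T'\|\le6$, then
$$0\le\overline Q(T)\le C\varepsilon,\qquad|\overline Q(T')-\overline Q(T)|\le C\varepsilon\min\{1,\|T^{-1}T'-I\|\}.\tag{10}$$
To see the second bound, put $E=T^{-1}T'$. We may assume that $\|E-I\|\le1/2$. Differentiating the Gaussian density $p_E$ of $EZ$ with respect to $E$ gives
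$$\int|z|^2\,|p_E(z)-p_I(z)|\,dz\le C\|E-I\|.$$
Since $0\le Q(Tz)\le C\varepsilon|z|^2$, this proves (10).

For a unit vector $\nu$, set
$$T_\nu=I+\big((\kappa-1)\nu+J\nu\big)\nu^T.$$
Direct calculation gives
$$T_{-\nu}=T_\nu,\quad T_\nu^T\nu=\kappa\nu,\quad\|T_\nu\|\le3,\quad\|T_\nu^{-1}\|\le3/\kappa,\quad\|T_\nu-T_{\nu'}\|\le C|\nu-\nu'|.$$
For $\xi=T_\nu Z$, we have
$$\mathbb E\,(a\cdot\xi)(\nu\cdot\xi)=a\cdot T_\nu T_\nu^T\nu=\kappa\,(a\cdot J\nu-\kappa\delta).$$

We claim that, everywhere on $\Gamma$,
$$2\kappa\,(a\cdot J\nu-\kappa\delta)\le f_-\overline Q_-(T_\nu)-f_+\overline Q_+(T_\nu)+C\varepsilon|a|.\tag{11}$$

At a crossing, take expectations in (9). We have $\|S\|\le2$ and
$$\|T_\nu^{-1}ST_\nu-I\|=\frac{\kappa\,|T_\nu^{-1}a|}{f_-}\le\frac{3|a|}{f_-}.$$
By (10), replacing $f_-\overline Q_+(ST_\nu)$ by $f_-\overline Q_+(T_\nu)$ costs at most $C\varepsilon|a|$. Replacing the factor $f_-$ in this term by $f_+$ costs the same, because $|f_+-f_-|\le|a|$. This proves (11) at a crossing.

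In the sliding case, the first two terms on the right of (11) are nonnegative. By (8), the left side is at most $C\varepsilon\delta\le C\varepsilon|a|$. In the trivial case, both sides vanish.

**Cancellation within a region.** Multiply (11) by $\varphi$, integrate over $\Gamma$, and group the storage terms by region. A region with drift $\mu$ and outer normal $\nu$ contributes the integral of $\varphi\,(\mu\cdot\nu)\,\overline Q(T_\nu)$ over its boundary.

Let $\mathcal D$ be the intersection of this region with $B_3$. We may assume that $\mu\ne0$ and that $\mathcal D$ has nonempty interior. Take the last coordinate axis along $\mu$, and let $\Omega\subset\mathbb R^{n-1}$ be the interior of the projection of $\mathcal D$. Over $\Omega$, the set $\mathcal D$ lies between the graphs of a convex function $g_0$ and a concave function $g_1$. The chord length $\ell=g_1-g_0$ is concave.

For almost every $y\in\Omega$, the normals at the endpoints $p_0,p_1$ of the chord are, up to sign,
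$$\nu_i=\frac{(-\nabla g_i,1)}{\sqrt{1+|\nabla g_i|^2}},$$
so that $|\nu_1-\nu_0|\le|\nabla\ell|$. The same function $Q$ appears at both endpoints, and $\varphi$ vanishes on $\partial B_3$. By (10), the contribution of the region is
$$|\mu|\int_\Omega\big(\varphi(p_1)\overline Q(T_{\nu_1})-\varphi(p_0)\overline Q(T_{\nu_0})\big)\,dy\le C\varepsilon\int_\Omega\Big(\|\nabla\varphi\|_\infty\,\ell+\min\Big\{1,\frac{|\nabla\ell|}\kappa\Big\}\Big)dy.$$

We have $\int_\Omega\ell=|\mathcal D|$. The superlevel sets of $\ell$ are convex subsets of a ball of radius $3$, so their perimeters are bounded by a constant. (When $n=2$, each has at most two boundary points.) The coarea formula therefore gives $\int_{\{\ell\le s\}}|\nabla\ell|\le Cs$ for every $s>0$. Also, $|\{\ell>s\}|\le|\mathcal D|/s$. Hence
$$\int_\Omega\min\Big\{1,\frac{|\nabla\ell|}\kappa\Big\}\,dy\le\frac{|\mathcal D|}s+\frac{Cs}\kappa.$$
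Take $s=\sqrt{\kappa/m}$ and sum over the regions. The storage terms total at most $C\varepsilon(\|\nabla\varphi\|_\infty+\sqrt{m/\kappa})$.

**Conclusion.** By Lemma 4, the last term of (11) contributes at most $C\varepsilon(1+\varepsilon m)$. By Lemma 3 with $t=\varepsilon$,
$$\int_\Gamma\varphi\,\delta\,d\sigma=\int(u-v_\varepsilon)\cdot\nabla\varphi-\int\varphi\operatorname{div}v_\varepsilon\le C\big(1+\varepsilon\|\nabla\varphi\|_\infty\big).$$
Insert these bounds into the integral of (11) and divide by $2\kappa$. Since $\kappa\le1\le\sqrt{m/\kappa}$, the lemma follows. ∎

## Appendix E. Proof of Lemma 6

Mollify $G$ and subtract $c_0x$, for a small $c_0\in(0,1]$. This gives a smooth field $G_1$ that satisfies (b) and is within $\eta/4$ of $G$ on the unit ball. It points inward on large spheres, so it has a zero. Move this zero to the origin, and choose $R\ge1$ so that $B_R$ contains the original unit ball.

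For $0<\rho<1$, choose a smooth cutoff $\chi$, with values in $[0,1]$, that equals one for $\rho\le|x|\le2R$ and vanishes for $|x|\le\rho/2$ and $|x|\ge3R$. We can arrange that $|\nabla\chi(x)|\le C/|x|$. Since $G_1(0)=0$, the derivative of $\chi G_1$ is bounded by a constant $C_1$ independent of $\rho$. Put $\Lambda=C_1+1$.

Choose a smooth nondecreasing function $b$ such that $b(s)=\Lambda s$ for $s\le\rho$ and for $s\ge2R$, and $b(R)\le2\Lambda\rho$. Define
$$\widehat G(x)=\chi(x)G_1(x)-b(|x|)\,\frac x{|x|}.$$
Property (c) is immediate.

For $\rho<|x|<2R$, we have subtracted the gradient of a convex function from $G_1$, so (b) holds. Elsewhere, $D\widehat G=D(\chi G_1)-\Lambda I$, and (b) follows from the choice of $\Lambda$.

Finally, $|\widehat G-G_1|\le C\rho$ on $B_R$, which gives (a) for small $\rho$. ∎

## Appendix F. Proof of Lemma 7

All constants in this appendix are independent of $h$, which is taken small. The matrix
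$$E(x)=D\widehat G(x)+\Lambda\alpha(x)^2I$$
satisfies $\xi^TE\xi\le0$. Where $\alpha=0$, this is Lemma 6(b). Where $\alpha\ne0$, we have $D\widehat G=-\Lambda I$.

**Reduction to short time intervals.** Outside $\mathcal A$, the drift field is $-\Lambda\bar q$, so $x\cdot\dot x\le0$. Inside $\mathcal A$, we have $x\cdot\dot x\le-c_0R_0^2/2$. Thus the times that a trajectory spends in $\mathcal A$ form an interval of length at most $C$.

Consider any two trajectories $x(\cdot),y(\cdot)$, put $z=x-y$, and follow them as long as $|z|\le h$. When $x\notin\mathcal A$, the drift field equals $-\Lambda\bar q$ near both points. Since $\bar q$ is monotone, $z\cdot\dot z\le0$ at those times.

Split the remaining time into a bounded number of short intervals. On such an interval $\mathcal T=[t_0,t_1]$, call $k$ *active* if $x(\mathcal T)$ meets $U_k$. The intervals can be taken short enough that both trajectories stay in $U_k'$ for every active $k$. Terms with inactive $k$ vanish near both trajectories and will be omitted.

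Put $Z=\max_{\mathcal T}|z|$. We will prove that
$$|z(t)|^2\le|z(t_0)|^2+ChZ^2,\qquad t\in\mathcal T.\tag{12}$$
This gives $Z\le(1+Ch)|z(t_0)|$, and hence $|z(t)|\le(1+Ch)|z(0)|$ as long as $|z|\le h$. If $|z(0)|\le h/2$, the bound therefore holds forever, by continuity. Subdividing the segment between two arbitrary initial points then proves the lemma.

**The equation for $z$.** By (3), the functions $\nu_{ki}\cdot x(t)$ and $\nu_{ki}\cdot y(t)$ increase at a rate bounded away from zero. Thus, for almost every $t$, the functions $H^h$ and $\theta^h$ are constant near $x(t)$ and near $y(t)$. At those times,
$$\dot x=H^h(x)-\Lambda(1-\theta^h(x))^2\zeta,\qquad\zeta_j\in[\bar q(x_j-),\bar q(x_j+)],$$
and similarly for $\dot y$, with a vector $\zeta'$.

Put $d_{ki}=q(\nu_{ki}\cdot x)-q(\nu_{ki}\cdot y)$. Taylor's formula gives, for $f=H,\theta$,
$$f^h(x)-f^h(y)=\sum_{k,i}\big(\partial_{\nu_{ki}}(\psi_kf)(x)+O(h)\big)\,d_{ki}.$$
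Since $\zeta'=x+O(h)$, subtracting the two equations of motion yields
$$\dot z=\sum_{k,i}\big(b_{ki}(x)+O(h)\big)\,d_{ki}-w,\tag{13}$$
where
$$b_{ki}=\partial_{\nu_{ki}}(\psi_kH)+2\Lambda\alpha\,x\,\partial_{\nu_{ki}}(\psi_k\theta),\qquad w=\Lambda(1-\theta^h(x))^2(\zeta-\zeta').$$
We have $w_jz_j\ge0$ for every coordinate $j$, and
$$\sum_{k,i}b_{ki}\nu_{ki}^T=DH+2\Lambda\alpha\,x\,\nabla\theta^T=E.\tag{14}$$

**The variation of $z$.** We have $|d_{ki}|\le2h$, and $d_{ki}=0$ unless $\nu_{ki}\cdot x$ is within $Z$ of a jump of $q$. There are $O(1/h)$ relevant jumps, and each accounts for a time $O(Z)$. Hence $\int_{\mathcal T}|d_{ki}|\le CZ$.

By (13) and the sign of $w_j$, the total increase of $|z_j|$ on $\mathcal T$ is at most $CZ$. Its total variation is therefore also at most $CZ$. Since $z_j$ and $|z_j|$ have the same total variation,
$$\int_{\mathcal T}|\dot z|\le CZ.\tag{15}$$

**Averaging the jumps.** Fix $(k,i)$ and drop these indices. Put $p=\nu\cdot x$ and $p'=\nu\cdot y$. The rounding error $e(s)=q(s)-s$ satisfies $|e|\le h/2$, and $d-\nu\cdot z=e(p)-e(p')$. Let
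$$W(t)=\int_{p'(t)}^{p(t)}e(s)\,ds.$$
Then $|W|\le hZ$, and
$$\dot W=(d-\nu\cdot z)\,\dot p+e(p')\,\nu\cdot\dot z.$$
Moreover, $\dot p=\gamma(t)+O(h)$, where $\gamma(t)=\nu\cdot\widehat G(x(t))$ is uniformly Lipschitz and bounded away from zero. By (15) and the bound on $\int|d|$,
$$\int_{\mathcal T}\big|\gamma\,(d-\nu\cdot z)-\dot W\big|\le ChZ.$$

The function $(z\cdot b(x))/\gamma$ has supremum norm and total variation at most $CZ$. Multiplying by it and integrating by parts gives
$$\Big|\int_{t_0}^t(z\cdot b)(d-\nu\cdot z)\Big|\le ChZ^2.$$
Finally, take the inner product of (13) with $z$, integrate, and use (14):
$$\tfrac12|z(t)|^2-\tfrac12|z(t_0)|^2\le\int_{t_0}^tz^TE(x)z+ChZ^2\le ChZ^2.$$
This is (12). ∎

## Appendix G. Proof of Lemma 8

By Lemma 2, every minor of $\lambda I-Dv$ has $L^1(U)$ norm at most $C$. The same is therefore true for $Dv$. Both parts use the classical divergence structure of Jacobian minors; see [3]. The integrations by parts below extend from smooth maps to Lipschitz maps by mollification.

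**Part (a).** Write $r=2k$, $\alpha_v=\sum_iv_i\,dy_i$, and $\omega_v=d\alpha_v$. The form $\omega_v^k$ is a fixed nonzero multiple of $P_v\,dy$. By Stokes' theorem,
$$\int\varphi\,(\omega_v^k-\omega_g^k)=-\int d\varphi\wedge(\alpha_v-\alpha_g)\wedge\sum_{j=0}^{k-1}\omega_v^j\wedge\omega_g^{k-1-j}.$$
The coefficients of $\omega_v^j$ are linear combinations of $j\times j$ minors of $Dv$. The right side is therefore at most $C\|v-g\|_\infty$ in absolute value.

**Part (b).** If $\Sigma$ is positive semidefinite and $A$ is skew-symmetric, then $\det(\Sigma+A)\ge\det A$. Indeed, for positive definite $\Sigma$, let $\pm\mathrm is_j$ be the eigenvalues of $\Sigma^{-1/2}A\Sigma^{-1/2}$. The inequality then reads $\prod_j(1+s_j^2)\ge\prod_js_j^2$, and the general case follows by continuity.

Apply this to $\lambda I-Dv$. Since $r$ is even,
$$2^{-r}P_v^2\le\det(\lambda I-Dv)\le\det Dv+\lambda V,\tag{16}$$
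where $V$ is the sum of the absolute values of the principal minors of $Dv$ of orders $0,\dots,r-1$. In particular, $\int_UV\le C$ and $\int_UP_v^2\le C$.

Choose a smooth $\chi:\mathbb R^r\to[0,1]$ that equals one within distance $\rho$ of $\mathcal S$ and vanishes beyond distance $2\rho$. Then $\int\chi\le Cm\rho^r$. Let $Y$ be the gradient of its Newtonian potential, so that $\operatorname{div}Y=\chi$. Splitting the following integral at distance $m^{1/r}\rho$ gives
$$|Y(p)|\le C\int\frac{\chi(p')}{|p-p'|^{r-1}}\,dp'\le Cm^{1/r}\rho.$$
By the Piola identity,
$$\int\varphi\,\chi(v)\det Dv=-\int\nabla\varphi\cdot(\operatorname{adj}Dv)\,Y(v)\le Cm^{1/r}\rho.$$
Together with (16), this yields
$$\int\varphi\,\chi(v)P_v^2\le C(\lambda+m^{1/r}\rho).$$

The set where $\chi(v)<1$ has measure at most $\lambda$. Applying the Cauchy–Schwarz inequality on that set and on its complement, we conclude that
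$$\int\varphi\,|P_v|\le C\lambda^{1/2}+C\big(\lambda+m^{1/r}\rho\big)^{1/2}.$$
This proves the lemma. ∎
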